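# Predictive Coding in the Infinite Width: A Short Proof of the Maximal Update Parameterization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Predictive coding (PC) trains a network with local errors produced by an inference phase. Ishikawa, Yokota and Karakida identified its maximal update parameterization (μP) for deep nonlinear networks. We give a short proof of their theorem. The exponents follow from three exact identities, and the only probabilistic input is one lemma about the network at initialization, which we prove in full. Neither tensor programs nor a central limit theorem is needed. The proof also determines when cancellation makes the claimed orders fail: this happens on an algebraic set of step sizes and residuals, which has measure zero but cannot be omitted.

## 1 Introduction

Backpropagation (BP) trains every layer of a network from one global loss. Predictive coding is a local alternative. It first adjusts hidden states to lower a free energy, and then updates each weight matrix from the error in its own layer (Whittington & Bogacz, 2017). The inference phase has its own step sizes, so one must decide how these should scale with the width, together with the learning rates and the initialization.

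For BP, the corresponding question is answered by μP (Yang & Hu, 2021). For PC, it is answered by the main theorem of Ishikawa, Yokota & Karakida (2025), hereafter IYK. This is their Theorem 4.1, stated formally as Theorem B.1. Their derivation makes separate calculations for the input layer, the hidden layers, the output layer and the output initialization. It takes a kernel limit from tensor programs, uses a central limit argument, and infers the order of a sum from the orders of its terms.

This work replaces that derivation with a shorter one that is also complete:

- We obtain μP and the neural tangent kernel (NTK) parameterization from one identity for the inference sweep, one for the weight updates, and one for the change of the features (Theorem 4.1). The estimates behind them use only Gaussian conditioning, the Chebyshev and Hölder inequalities, and the norm bound for a Gaussian matrix (Lemma 4.2).
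- We make explicit a nondegeneracy proviso that is implicit in the original statement. For the conditions defining μP it is necessary and sufficient, so they are established in every case in which they hold.
- We include a brief derivation of the fixed points of linear networks, which is Theorem 4.2 of IYK (Theorem 4.3).

## 2 Related Work

**Predictive coding:** Sequential inference is studied by Alonso et al. (2024). The exponents, the expansion in the inference step size, and our identity (4) are due to IYK. We know of no other derivation of their theorem for nonlinear networks. Innocenti et al. (2026) obtain width and depth scalings for linear networks at the inference equilibrium, using the energy formula of Innocenti et al. (2024). Oliviers et al. (2026, Appendix E) derive the linear equilibrium for unit step sizes by a backward and a forward recursion. Section 4.3 is close to their argument, and saves one recursion by using errors as coordinates, as in Goemaere et al. (2025).

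**Wide networks and μP:** The infinitesimal one-step formulation follows Yang & Hu (2021) and Ishikawa & Karakida (2024). Pairing a feature update with the backward signal is the idea behind the feature speed formula of Chizat & Netrapalli (2024), and our identity (6) applies it to PC. Convergence of the forward and backward kernels is well known (Arora et al., 2019; Yang, 2019), and those works already use Gaussian conditioning. Discarding the low-rank part of a weight matrix seen by the forward pass also appears in Collins & Hayase (2021). We use these ideas, but none of these results is assumed.

## 3 Preliminaries

Fix a depth $L\ge2$ and a batch $x\in\mathbb R^{d\times N}$ with nonzero columns. As in IYK, the network has hidden width $M\to\infty$ and a scalar output:

$$h_0=x,\qquad u_l=W_lh_{l-1},\quad h_l=\phi(u_l)\quad(l<L),\qquad f=W_Lh_{L-1}.$$

The activation $\phi$ is nonconstant and differentiable, with polynomially bounded derivative. Finitely many kinks are also allowed, since with probability tending to one no entry of any $u_l$ hits one. The loss $\mathcal L(y,f)$ is $C^2$ in $f$, and the residual is the row vector $r=-\nabla_f\mathcal L$.

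We write $\phi'_l=\phi'(u_l)$ and $\langle A,B\rangle=A^\top B/M$, and $\circ$ is the entrywise product. Let $|X|$ be the root mean square of the entries of $X$. Then $X=O(M^a)$ means that $|X|/M^a$ is bounded in probability as $M\to\infty$, and $X=\Theta(M^a)$ means that its reciprocal is too. Likewise, $o(1)$ is meant in probability.

### 3.1 Inference and Learning in PC

PC has states $v_1,\dots,v_{L-1}$ and the free energy

$$\mathcal F=\gamma_L\,\mathcal L\big(y,W_L\phi(v_{L-1})\big)+\frac12\sum_{l<L}\gamma_l\|e_l\|^2,\qquad e_l=v_l-W_l\phi(v_{l-1}),$$

where $\phi(v_0)$ stands for $x$. The output error $e_L$ is $-\nabla_f\mathcal L$ evaluated at $W_L\phi(v_{L-1})$. The step sizes $\gamma=(\gamma_1,\dots,\gamma_{L-1})$ are positive constants, and $\gamma_L=\gamma'M^{-\bar\gamma_L}$.

**Forward initialization (F-ini).** Inference starts from $v_l=u_l$.

**Single-shot sequential inference (SI).** The step $v_l\leftarrow v_l-\partial\mathcal F/\partial v_l$ is taken once for each of $l=L-1,\dots,1$, in this order.

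After inference, the weights change by

$$\Delta W_l=\eta'M^{-\theta_l}\,e_l\,\phi(v_{l-1})^\top.\tag{1}$$

### 3.2 Parameterization and Maximal Updates

An abc-parameterization acts only through $a_l+b_l$ and $\theta_l=2a_l+c_l$, so we set $a_l=0$. The entries of $W_l$ are then independent $\mathcal N(0,\sigma^2M^{-2b_l})$.

Given $h_{l-1}$, each entry of $W_lh_{l-1}$ is a centered Gaussian. Its standard deviation is $\sigma M^{-b_l}$ times the Euclidean norm of the corresponding column of $h_{l-1}$. The standing assumption of IYK, that $u_l,h_l=\Theta(1)$ and $f=O(1)$, therefore forces

$$b_1=0,\qquad b_{1<l<L}=1/2,\qquad b_L\ge1/2.\tag{2}$$

We assume (2) throughout.

The theorem concerns infinitesimal $\eta'$ and $\gamma'$, that is, leading Taylor coefficients. The output weights move even when $\gamma'=0$, whereas the other weights do not. Let a dot denote $\partial_{\gamma'}\partial_{\eta'}$, at $\eta'=\gamma'=0$, of a quantity in the updated network. The relevant coefficients are

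$$U_l=\dot W_lh_{l-1}\quad(l<L),\qquad U_L=\partial_{\eta'}\Delta W_L\,h_{L-1}\big|_{\gamma'=0},\qquad V=W_L\dot h_{L-1}.$$

Applying $\Delta W_l$ to the activity after inference or after learning, instead of $h_{l-1}$, gives the same $U_l$. A parameterization is *stable* if $U_L$, $V$ and all $\dot h_l$ are $O(1)$.

**Condition 3.1 (maximal updates).** $U_l=\Theta(1)$ for all $l\le L$.

**Condition 3.2 (maximal output initialization).** $V=\Theta(1)$.

μP is a stable parameterization that satisfies both conditions. The NTK parameterization instead has $U_l=\Theta(M^{-1/2})$ for $l<L$, with $U_L,V=\Theta(1)$.

## 4 Feature Learning under Predictive Coding

### 4.1 μP after One Sequential Sweep

Put $K_0=x^\top x$ and $K_l=\langle h_l,h_l\rangle$ for $l\geq1$. Given $h_{L-1}$, the output $f$ is a centered Gaussian with covariance $\sigma^2M^{1-2b_L}K_{L-1}$. Since $K_{L-1}$ converges (Lemma 4.2 below), $r$ converges in law to some $r_\infty$. For example, $r_\infty=y$ for the squared loss when $b_L>1/2$.

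**Theorem 4.1 (μP for PC).** *Take one weight update after single-shot SI with F-ini. For any real $\bar\gamma_L$, put*

$$\rho_1=\theta_1+\bar\gamma_L+b_L,\qquad \rho_{l}=\theta_l+\bar\gamma_L+b_L-1\quad(1<l<L),\qquad \rho_L=\theta_L-1.$$

*(a) For every $l\le L$, we have $U_l=\Theta(M^{-\rho_l})$.*

*(b) If $\rho_1=\dots=\rho_{L-1}=\rho$, then $\dot u_l,\dot h_l=\Theta(M^{-\rho})$ for $l<L$, and $V=\Theta(M^{1-b_L-\rho})$.*

*The upper bounds always hold. Each lower bound holds provided that $P(\gamma,r_\infty)\ne0$ almost surely, where $P$ is a nonzero polynomial determined by the quantity in question and by $x,\phi,\sigma,L$. For $U_l$ and $V$, this proviso is also necessary.*

*Under these provisos, μP and the NTK parameterization exist and are unique, with the exponents in Table 1.*

**Table 1:** The exponents $(b_l,\theta_l)$.

| Layer | μP | NTK |
|---|---|---|
| Input | $(0,\ -\bar\gamma_L-1)$ | $(0,\ -\bar\gamma_L)$ |
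| Hidden | $(1/2,\ -\bar\gamma_L)$ | $(1/2,\ 1-\bar\gamma_L)$ |
| Output | $(1,\ 1)$ | $(1/2,\ 1)$ |

For the squared loss, Fubini's theorem shows that the provisos hold for almost every $(\gamma,y)$. No kernel is assumed to be invertible.

To prepare the proof, write $W_L=M^{-b_L}w^\top$ with $w\sim\mathcal N(0,\sigma^2I)$. Define the normalized BP signals

$$\xi_{L-1}=w\mathbf 1^\top,\qquad g_l=\phi'_l\circ\xi_l,\qquad \xi_{l-1}=W_l^\top g_l.\tag{3}$$

Also put $q_1=0$ and $q_l=W_l(\phi'_{l-1}\circ g_{l-1})$ for $1<l<L$. These matrices involve neither the loss nor any step size. Appendix A proves the following facts about them.

**Lemma 4.2.**

*(i) Let $T$ be a product of a fixed number of factors. Suppose each factor is $W_l$ or $W_l^\top$ with $1<l<L$, or the diagonal matrix formed from a column of some $\phi'_l$. Then $Tw=O(1)$.*

*(ii) For $l<L$, the matrices $K_l$, $\langle g_l,g_l\rangle$, $\langle g_l,q_l\rangle$ and $\langle q_l,q_l\rangle$ converge in probability to deterministic limits. The limits of $K_l$ and of $\langle g_l-tq_l,\,g_l-tq_l\rangle$, for every real $t$, have positive diagonals.*

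*Proof of Theorem 4.1.* Let $R=\operatorname{diag}(r)$ and $\Gamma_l=\gamma_{l+1}\cdots\gamma_{L-1}$, with $\Gamma_{L-1}=1$.

**The sweep.** When the sweep reaches layer $l$, we still have $e_l=0$. So $v_l$ moves by $\gamma_{l+1}\phi'_l\circ W_{l+1}^\top e_{l+1}$. At that moment $e_{l+1}=v_{l+1}-u_{l+1}$, or $e_{l+1}=r$ if $l=L-1$. This is the recursion (3), and hence

$$v_l=u_l+\gamma'M^{-\bar\gamma_L-b_L}\,\Gamma_l\,g_lR.\tag{4}$$

**The weight updates.** For $l<L$, the error $e_l$ after the sweep vanishes at $\gamma'=0$. By (4) and $\Gamma_{l-1}=\gamma_l\Gamma_l$, its derivative there is $M^{-\bar\gamma_L-b_L}\Gamma_l(g_l-\gamma_lq_l)R$. Substituting into (1) gives

$$M^{\rho_l}U_l=\Gamma_l\,(g_l-\gamma_lq_l)\,RK_{l-1}\quad(l<L),\qquad M^{\rho_L}U_L=rK_{L-1}.\tag{5}$$

By Lemma 4.2(ii), $|M^{\rho_l}U_l|^2=P(\gamma,r)+o(1)$ for a polynomial $P$. Thus $M^{\rho_l}U_l$ is $O(1)$, and it is $\Theta(1)$ exactly when $P(\gamma,r_\infty)\neq0$ almost surely.

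To see that $P\ne0$, take any positive $\gamma$ and $r=(1,0,\dots,0)$. Then (5) is the first row of $K_{l-1}$, multiplied for $l<L$ by the first column of $\Gamma_l(g_l-\gamma_lq_l)$. Both have positive limiting size by the lemma. This proves (a).

**The features.** The chain rule gives $\dot u_l=U_l+W_l\dot h_{l-1}$ and $\dot h_l=\phi'_l\circ\dot u_l$, with $\dot h_0=0$. By (5), every column of $M^\rho\dot u_l$ or $M^\rho\dot h_l$ is therefore a combination of a fixed number of vectors $Tw$, with $O(1)$ coefficients. Lemma 4.2(i) gives $\dot u_l,\dot h_l=O(M^{-\rho})$.

Let $\operatorname{dg}$ extract the diagonal of a matrix as a row vector, and set

$$s_l=\operatorname{dg}\langle g_l,\dot u_l\rangle=\operatorname{dg}\langle\xi_l,\dot h_l\rangle.$$

Since $\langle g_l,W_l\dot h_{l-1}\rangle=\langle\xi_{l-1},\dot h_{l-1}\rangle$, the recursion for $\dot u_l$ telescopes:

$$s_l=\sum_{k\le l}\operatorname{dg}\langle g_k,U_k\rangle,\qquad V=M^{1-b_L}s_{L-1}.\tag{6}$$

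By (5) and Lemma 4.2(ii), $|M^\rho s_l|^2=P(\gamma,r)+o(1)$ for another polynomial $P$. Evaluate it at $r=(1,0,\dots,0)$, with $\gamma_l=0$ and all other $\gamma_k=1$. Only the term $k=l$ survives, and its first entry tends to $\lim\langle g_l,g_l\rangle_{11}(K_{l-1})_{11}>0$. So $P\neq0$.

As before, $s_l=O(M^{-\rho})$, and $s_l=\Theta(M^{-\rho})$ exactly when $P(\gamma,r_\infty)\ne0$ almost surely. This is the claim about $V$. Because $g_l,\xi_l=O(1)$, Cauchy–Schwarz turns the lower bound on $s_l$ into lower bounds on $\dot u_l$ and $\dot h_l$. This proves (b).

**The exponents.** By (a), Condition 3.1 says that every $\rho_l=0$. By (b), Condition 3.2 then says that $b_L=1$. Likewise, the NTK requirements say that $\rho=1/2$, $\rho_L=0$ and $b_L=1/2$. Both choices are stable by (a) and (b), and solving for $\theta_l$ gives Table 1. ∎

Layer-dependent constants in the learning rates or the initial variances change only the coefficients of the polynomials.

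### 4.2 Sharpness of the Statement

**Remark on the exceptional set.** The proviso cannot be dropped, even for one sample with a nonzero residual. Take $L=3$, $N=1$, $\|x\|=1$ and $\phi(u)=u$. Then $K_1\to\sigma^2$, $\langle g_2,g_2\rangle\to\sigma^2$, and $\langle g_2,q_2\rangle=\langle g_1,g_1\rangle\to\sigma^4$. With the μP exponents, (5) and (6) give

$$V=\sigma^4\big(1+\gamma_2(1-\sigma^2)\big)\,r+o(1).$$

Condition 3.2 therefore fails at $\sigma^2=2$ and $\gamma_2=1$.

**Remark on the next order in the output layer.** IYK also examine the term of order $\gamma'$ in

$$\partial_{\eta'}\Delta W_L\,h_{L-1}=M^{-\rho_L}\,e_L\,\langle\phi(v_{L-1}),h_{L-1}\rangle.$$

It is not needed to find the exponents, but it is easy to bound. By (4) and Lemma 4.2(i), $\partial_{\gamma'}\phi(v_{L-1})=O(M^{-\bar\gamma_L-b_L})$ at $\gamma'=0$. Cauchy–Schwarz then gives $\partial_{\gamma'}e_L=O(M^{1-2b_L-\bar\gamma_L})$. In both columns of Table 1, the whole term is thus $O(M^{1-2b_L-\bar\gamma_L})$. The same holds with $\phi(v_{L-1})$ in place of $h_{L-1}$.

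This term is therefore bounded under μP for $\bar\gamma_L\ge-1$, which includes the two principal choices $0$ and $-1$ of IYK. Under the NTK parameterization it is bounded for $\bar\gamma_L\ge0$.

These thresholds are sharp. For $L=2$, $N=1$, $\phi(u)=u$ and the squared loss with $y\ne0$, we have exactly

$$e_2\langle v_1,h_1\rangle=r\,\big(1-\gamma_L\|W_2\|^2\big)\big(K_1+\gamma_Lrf/M\big).$$

Here $\|W_2\|^2=\Theta(M^{1-2b_L})$, and $f/M$ is of smaller order. Below the thresholds, the theorem can hold in general only for the leading coefficients.

### 4.3 Fixed Points of Linear Networks

The companion result of IYK concerns inference run to convergence. Write $W_{j:i}=W_j\cdots W_i$, with $W_{j:j+1}=I$.

**Theorem 4.3.** *Let $\phi(u)=u$ and $\mathcal L=\frac12\|y-f\|^2$, with arbitrary weights and layer dimensions. Put $C=\sum_{l<L}(\gamma_L/\gamma_l)W_{L:l+1}W_{L:l+1}^\top$. Inference has a unique fixed point, at which, for $l<L$,*

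$$e_L=(I+C)^{-1}(y-f),\qquad e_l=\frac{\gamma_L}{\gamma_l}W_{L:l+1}^\top e_L,\qquad v_l=u_l+\sum_{i\le l}W_{l:i+1}e_i.$$

*Proof.* The third formula holds for all states, by unrolling $v_l=W_lv_{l-1}+e_l$. So $e_1,\dots,e_{L-1}$ are affine coordinates, in which

$$\mathcal F=\frac12\sum_{l\le L}\gamma_l\|e_l\|^2,\qquad e_L=y-f-\sum_{l<L}W_{L:l+1}e_l.$$

This quadratic is strictly convex, so it has exactly one critical point. Setting its gradient to zero gives the second formula. Substituting that into the expression for $e_L$ gives the first. ∎

The sign here agrees with the proof in IYK, while their statement has $f-y$. The sum in their formula for $v_l$ should run up to $l$.

**Corollary 4.4.** *With a fixed output dimension and the μP initialization, $C=\Theta(\gamma_L/M)$. Hence $C$ has order one when $\gamma_L=\Theta(M)$. When $\gamma_L=\Theta(1)$, the fixed point has $e_L=y-f+o(1)$ and $v_l=u_l+o(1)$, so PC reduces to gradient descent up to the layerwise factors $\gamma_L/\gamma_l$.*

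*Proof.* Apply Lemma 4.2 to each row of $W_L$. The corresponding row of $W_{L:l+1}$ is a transposed column of $g_l/M$. So the positive semidefinite matrix $C$ has diagonal entries $\Theta(\gamma_L/M)$. Part (i) of the lemma gives $v_l-u_l=O(\gamma_L/M)$. ∎

## 5 Conclusion

One inference sweep displaces the states along the BP signal. The width then enters each weight update through a single explicit power, and the effect on the output is a telescoping sum. These facts determine μP for PC, together with the exact set of cases in which its defining conditions fail.

**Limitations and further questions.** Like the original theorem, ours concerns one infinitesimal update at fixed depth and batch size. Later updates would need a different argument, because $w$ is then no longer independent of the lower layers. The separate theorem of IYK on target propagation is not treated here.

## Appendix A: Proof of Lemma 4.2

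For an $M\times M$ matrix $A$ with singular values $\lambda_i$, put $\|A\|_k=(M^{-1}\sum_i\lambda_i^k)^{1/k}$. We use two textbook facts.

- **Hölder's inequality** (Bhatia, 1997, Section IV.2): $\|A_1\cdots A_m\|_2\le\prod_i\|A_i\|_{2m}$.
- **The Gaussian norm bound** (Vershynin, 2012, Corollary 5.35): an $M\times M$ matrix of independent $\mathcal N(0,\sigma^2/M)$ entries has operator norm at most $3\sigma$ with probability at least $1-2e^{-M/2}$.

**Forward pass.** Let $\psi$ be measurable, polynomially bounded, and not almost everywhere zero. Examples are $\phi$, $\phi'$ and the positive powers of $|\phi'|$. We claim that

$$\langle\psi(u_l),\psi(u_l)\rangle\ \text{ has a deterministic limit with positive diagonal.}\tag{S.1}$$

Given $h_{l-1}$, the rows of $u_l$ are independent $\mathcal N(0,\sigma^2K_{l-1})$. Suppose $K_{l-1}$ has a deterministic limit with positive diagonal, as $K_0$ does. Chebyshev's inequality then gives (S.1), with limit $\mathbb E\,\psi(z)\psi(z)^\top$ for $z\sim\mathcal N(0,\sigma^2\lim K_{l-1})$. Taking $\psi=\phi$ continues the induction.

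Here we used that this expectation is continuous in the covariance wherever the diagonal is positive. That is clear for bounded continuous $\psi$. The general case follows from Cauchy–Schwarz, by approximating $\psi$ in $L^2$ of a one-dimensional Gaussian of larger variance.

**Part (i).** The product $T=A_1\cdots A_m$ is independent of $w$, so

$$\mathbb E_w|Tw|^2=\sigma^2\|T\|_2^2\le\sigma^2\prod_i\|A_i\|_{2m}^2.\tag{S.2}$$

Each factor is $O(1)$, by the Gaussian norm bound or by (S.1). Markov's inequality gives (i).

**Separating the backward pass from the forward pass.** For $1<l<L$, let $\Pi_l$ be the orthogonal projection onto the column span of $h_{l-1}$. Take an independent copy $W_l'$ of $W_l$, and set

$$\widetilde W_l=W_l(I-\Pi_l)+W_l'\Pi_l.$$

Condition on all $W_k,W_k'$ with $k<l$. Then $\widetilde W_l$ has the law of $W_l$ and is independent of $u_l=W_l\Pi_lh_{l-1}$, whose conditional law depends only on $u_{l-1}$. By induction, the $\widetilde W_l$ are independent Gaussian matrices, jointly independent of $(u_1,\dots,u_{L-1},w)$.

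The difference $\widetilde W_l-W_l$ has rank at most $N$ and operator norm $O(1)$, so $\|\widetilde W_l-W_l\|_{2m}=o(1)$. Exchanging one factor at a time, (S.2) shows that replacing each $W_l$ by $\widetilde W_l$ changes $Tw$ by $o(1)$. All columns of $g_l$ and $q_l$ have the form $Tw$. For (ii), we may thus assume that the matrices $W_l$ defining them are independent of all the $u_k$.

**Part (ii).** We induct downward on the claim that $B=\langle g_l,g_l\rangle$ has a deterministic limit with positive diagonal. For $l=L-1$, Chebyshev's inequality gives $B=\sigma^2\langle\phi'_{L-1},\phi'_{L-1}\rangle+o(1)$, and (S.1) applies.

Suppose the claim holds for some $l>1$, and condition on $g_l$ and all the $u_k$. Multiplying $g_l$ and $W_l$ on the left by the same orthogonal matrix preserves the conditional law of $W_l$, the signal $g_{l-1}$, and all the Gram matrices in question. We may therefore write

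$$g_l=\begin{pmatrix}\sqrt M\,B^{1/2}\\0\end{pmatrix},\qquad W_l=\begin{pmatrix}Z^\top/\sqrt M\\W^\perp\end{pmatrix},$$

where $Z\in\mathbb R^{M\times N}$ has independent $\mathcal N(0,\sigma^2)$ entries and is independent of $W^\perp$. With $D=\phi'_{l-1}$ and $p=D\circ g_{l-1}$, this gives

$$g_{l-1}=D\circ(ZB^{1/2}),\qquad q_l=\begin{pmatrix}\sqrt M\,\langle Z,p\rangle\\W^\perp p\end{pmatrix}.\tag{S.3}$$

The matrices $\langle g_{l-1},g_{l-1}\rangle$, $\langle p,p\rangle$ and $\langle Z,p\rangle$ are averages over the independent rows of $Z$. By (S.1), their entries have conditional variances $O(1/M)$. Their conditional means are, respectively,

$$\sigma^2B\circ\langle D,D\rangle,\qquad \sigma^2B\circ\langle D\circ D,\,D\circ D\rangle,\qquad \sigma^2B^{1/2}\big(I\circ\langle D,D\rangle\big).$$

So all three converge, and the first two limits have positive diagonals. The first of these continues the induction.

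Given $Z$, the $M-N$ rows of $W^\perp p$ are independent $\mathcal N(0,\sigma^2\langle p,p\rangle)$. Hence (S.3) shows that

$$\langle g_l,q_l\rangle=B^{1/2}\langle Z,p\rangle,\qquad \langle q_l,q_l\rangle=\langle Z,p\rangle^\top\langle Z,p\rangle+\sigma^2\langle p,p\rangle+o(1),$$

and both converge. For $t\ne0$, the lower block of $g_l-tq_l$ is $-tW^\perp p$, which by itself gives every column a positive limiting size. For $t=0$ or $l=1$, we have $g_l-tq_l=g_l$, which the induction covers. ∎
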